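# Exact Minimax Rates and the Weak Recovery Threshold under Superimposed Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superimposed stochastic block model of Paul, Milenkovic and Chen builds a network as a union of random edges and random triangles, without recording which mechanism produced which edge. We determine the statistical limits of the two-community model when both layers have average degree $n^{\gamma+o(1)}$, for every $\gamma\in(0,1)$ other than $1/2$. The limits depend on one explicit signal-to-noise ratio $\lambda$, the sum of an edge term and a triangle term. For bounded $\lambda$ we compute the limit of the minimax misclustering rate, and show that it beats random guessing exactly when $\lambda>1$. For $1\ll\lambda=O(\log n)$ the rate is $\exp\{-(1+o(1))\lambda/2\}$, and exact recovery has its threshold at $\lambda=2\log n$. Polynomial-time algorithms applied to one weighted edge-triangle matrix attain all of these limits. Below degree $\sqrt n$, the graph is as informative as the hypergraph that generated it. Above degree $\sqrt n$, triangles add nothing to edges if the two layers have signals of the same sign. If the signals cancel, triangles alone reveal the communities, although almost all observed triangles are incidental.

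## 1 Introduction

Many networks contain far more triangles than a model with independent edges would predict. This observation motivates clustering methods that work with motifs in place of edges (Benson et al. 2016; Tsourakakis et al. 2017). It also motivates random graphs built by superimposing small subgraphs (Bollobás et al. 2011; Chandrasekhar and Jackson 2016).

Paul, Milenkovic and Chen (2018) joined these ideas in the superimposed stochastic block model (SupSBM). For degrees below $n^{2/5}$, they bounded the error of triangle-based spectral clustering by the inverse of a signal-to-noise ratio. They asked for the minimax error rates of the model and for algorithms that attain them. Their motivating question, whether communities should be sought through edges or through triangles, was treated by comparing upper bounds, mainly in a different model where the hyperedges are observed.

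Sharp answers exist when the observations are independent. For the classical block model, one knows the weak recovery threshold (Massoulié 2014; Mossel et al. 2015), the optimal estimation error at large degree (Deshpande et al. 2017), the minimax exponent (Zhang and Zhou 2016) and the exact recovery threshold (Abbe et al. 2016). For observed non-uniform hypergraphs, Dumitriu and Wang (2023) determined the exact recovery threshold. Fernandez, Stephan and Zhu (2026) achieved weak recovery above the bound conjectured by Chodrow et al. (2023).

Less is known when only a projection is observed. Gaudio and Joshi (2023) studied exact recovery from the similarity matrix of a uniform hypergraph at logarithmic degree. One may try to reconstruct the hyperedges first, but for triangles this becomes impossible above degree $\sqrt n$ (Bresler et al. 2025; Gong et al. 2025). Bresler et al. (2023) studied planted dense subgraphs in random graphs with extra triangles, and van der Poel, Mao and McKenna (2026) studied spectral recovery of a planted triangle-dense subgraph. We know of no earlier determination of the weak recovery threshold or the minimax rate of the SupSBM. The obstacle is that its likelihood is a sum over all decompositions of the graph into edges and triangles.

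We make two contributions. First, we identify a signal-to-noise ratio $\lambda$, given in (2.2), and determine the minimax misclustering rate as a function of it. In the limit this function coincides with that of the spiked Gaussian matrix model (Theorems 4 and 5). Second, we find the optimal weighting of the adjacency matrix and a triangle motif matrix, and we attain the minimax rate with it in polynomial time.

The main new step is an expansion of the intractable likelihood (Theorem 3). It rests on the fact that adding a triangle and adding its three sides have the same effect on the data. The score may therefore be computed modulo a polynomial ideal, and modulo this ideal it is close to an observable statistic. The lower bounds follow by a cavity argument that uses the pinning idea of Montanari (2008). For the upper bounds we compare our matrix with a Gaussian one, in the spirit of Montanari and Sen (2016). The comparison combines Poisson integration by parts (Peccati et al. 2010) with a smoothed min-max functional (as in Peccati and Turchi 2023).

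Section 2 defines the model. Section 3 states the results and draws their consequences for the choice between edges and triangles. Section 4 lists what remains open. Theorems are proved in Appendix A and lemmas in Appendix B.

## 2 The superimposed block model and its signal-to-noise ratio

Let $\sigma\in\{\pm1\}^n$ be the community labels. A *hyperedge* $a$ is a pair $e$ or a triple $\tau$ of vertices. Let $X=(X_a)$ be independent Poisson variables with rates
$$\mu_{ij}=r+u\sigma_i\sigma_j,\qquad \mu_{ijk}=q+v(\sigma_i\sigma_j+\sigma_i\sigma_k+\sigma_j\sigma_k).\tag{2.1}$$
Put $A_e=\sum_{a\supseteq e}X_a$. We observe the simple graph $G=\{e:A_e>0\}$.

Each hyperedge is present independently with probability $1-e^{-\mu_a}$. Thus (2.1) is a reparametrization of the within- and between-community probabilities $a_e/n,\ b_e/n,\ a_t/n,\ b_t/n$ of Paul et al. (2018). They keep a double edge where the two layers overlap; Section 3.4 returns to this point.

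Write
$$t=nq,\qquad w=nv,\qquad p=r+t,\qquad d=np,\qquad D=np^2 .$$
The two layers contribute edge densities about $r$ and $t$, and signals about $u$ and $w$. The average degree is about $d$, and two vertices have about $D$ common neighbors. Define
$$\boxed{\ \lambda=\frac{n(u+w)^2}{p}+\frac{n(rw-tu)^2}{p\,(rt+np^4)}\ }\tag{2.2}$$
The parameters depend on $n$ and are known to the statistician. Throughout we assume
$$r,\ t=n^{\gamma-1+o(1)}\ \text{ for a fixed }\gamma\in(0,1),\qquad \lambda=O(\log n).\tag{2.3}$$
The signs of $u$ and $w$ are arbitrary.

The misclustering rate of $\hat\sigma\in\{\pm1\}^n$ is $R=\frac12\big(1-|\langle\hat\sigma,\sigma\rangle|/n\big)$. The minimax rate is
$$R_n^*=\inf_{\hat\sigma(G)}\ \sup_{\sigma\in\Theta_n}\mathbb E R,\qquad \Theta_n=\Big\{\sigma:\Big|\sum_i\sigma_i\Big|\le\sqrt n\log n\Big\}.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $Y\prec y$ if $|Y|\le n^\epsilon y$ w.o.p. for every $\epsilon>0$, and use the same notation for deterministic $Y$. We call $Y$ *negligible* if $Y\prec n^{-c}$ for some $c>0$. A uniformly random $\sigma$ lies in $\Theta_n$ w.o.p., so lower bounds may be proved under the uniform prior.

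Unmarked norms are Euclidean or spectral. We write $\circ$ for the entrywise product, $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/n$.

## 3 Analysis of community detection under the SupSBM

### 3.1 A weighted edge-triangle matrix

Let $B_{ij}=1$ if $ij\in G$, and $B_{ij}=1-e^p$ otherwise. Define $M_{ii}=0$ and
$$M_{ij}=\alpha B_{ij}+\beta\sum_{k\ne i,j}(B_{ij}B_{ik}B_{jk}-q),\qquad \beta=\frac{rw-tu}{rt+np^4},\quad \alpha=\frac{u+w-t\beta}{p}.$$
The second term is a motif adjacency matrix for the signed triangles of Bubeck et al. (2016). Direct computation gives
$$r\alpha-np^3\beta=u,\qquad t(\alpha+\beta)+np^3\beta=w,\tag{3.1}$$
$$r\alpha^2+t(\alpha+\beta)^2+np^3\beta^2=\alpha(u+w)+\beta w=\lambda/n.\tag{3.2}$$

Our first result is a concentration bound with no logarithmic loss.

**Theorem 1.** *There is an absolute constant $C$ such that, uniformly in $\sigma\in\Theta_n$, w.o.p.*
$$\Big\|M-\frac\lambda n\sigma\sigma^\top\Big\|\le C\sqrt\lambda+o(1).$$

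Sharp constants need a finer statement. Let $M^{\rm g}=\frac\lambda n\sigma\sigma^\top+W^{\rm g}$, where $W^{\rm g}$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance $\lambda/n$. Put
$$\mathcal X=\{x\perp\mathbf 1:\ \|x\|\le\sqrt n,\ \|x\|_\infty\le\log^3n\},\qquad \|y\|_*=\frac1n\sup_{x\in\mathcal X}\langle x,y\rangle .$$
Fix $K$. Let $\mathcal T$ be a nonempty deterministic set of tuples $(x^l,y^l)_{0\le l\le K}$ with $x^l\in\mathcal X$ and $\|y^l\|\le n$. For a matrix $Y$, define
$$\operatorname{dist}(Y,\mathcal T)=\inf_{\mathcal T}\sum_l\|Yx^l-y^l\|_* .$$

**Theorem 2.** *For every bounded Lipschitz function $\phi$, uniformly in $\sigma\in\Theta_n$ and $\mathcal T$,*
$$\mathbb E\,\phi(\operatorname{dist}(M,\mathcal T))-\mathbb E\,\phi(\operatorname{dist}(M^{\rm g},\mathcal T))\to0 .$$

The inputs $x^l$ may in effect be chosen after seeing the matrix. Hence the theorem transfers guarantees for iterative algorithms from $M^{\rm g}$ to $M$.

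### 3.2 The likelihood of a single label

For the lower bounds we reveal more than $G$. Let the observation be
$$O=X\ \text{ if }\gamma<1/2,\qquad O=A\ \text{ if }\gamma>1/2 .$$
Fix a vertex $i$ and labels $x_j\in\{-1,0,1\}$ for $j\ne i$, with at most one zero and $|\sum x_j|\le2\sqrt n\log n$. Hyperedges avoiding $i$ have the rates (2.1) with labels $x$. Those containing $i$ have rates
$$\mu_{ij}=r+usx_j,\qquad \mu_{ijk}=q+v\big(s(x_j+x_k)+s'x_jx_k\big).$$
Let $P_{s,s'}$ be the resulting law of $O$. Then $P_{\pm1,1}$ is the model with $\sigma_i=\pm1$. Under $P_{0,0}$ the hyperedges at $i$ carry no information. Put
$$h(x)=\sum_jM_{ij}x_j,\qquad g(x)=\beta'\sum_{j<k}x_jx_k(B_{ij}B_{ik}B_{jk}-q),$$
where $j,k\neq i$, $\beta'=v/(q+p^3)$, and set $\lambda'=n^2v\beta'/2$.

**Theorem 3.** *Let $\gamma\ne1/2$. For all $(s,s')$ and $(s_0,s_0')$ in $[-1,1]^2$, the quantity*
$$\log\frac{P_{s,s'}(O)}{P_{0,0}(O)}-\Big(s\,h(x)+s'g(x)-\frac{\lambda s^2+\lambda's'^2}{2}\Big)$$
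*is negligible under $P_{s_0,s_0'}$.*

In particular, the log-likelihood ratio for $\sigma_i$ given the other labels is $2(M\sigma)_i+o(1)$.

### 3.3 Minimax misclustering rates

Let $Z$ be standard normal with distribution function $\Phi$, and let
$$F(\xi)=\mathbb E\tanh^2(\xi+\sqrt\xi Z).$$
The function $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ (Deshpande et al. 2017). Let $\xi_*(\lambda)$ be the largest solution of $\xi=\lambda F(\xi)$. It is positive exactly when $\lambda>1$.

**Algorithm 1** (for bounded $\lambda>1$, with $K$ iterations).

1. Maximize $\langle M,S\rangle$ over $S\succeq0$ with $S\mathbf 1=0$, $\operatorname{tr}S\le n$ and $S_{ii}\le\log^2n$. An additive error $o(n)$ is allowed.
2. Draw $\tilde x\sim N(0,S)$. Set $x^0=\sqrt n\,\tilde x/\|\tilde x\|$, $\ h^0=\sqrt{\lambda(\lambda-1)}\,x^0$ and $f^{-1}=h^0/\lambda$.
3. For $0\le l<K$, compute
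$$f^l=\tanh h^l,\qquad h^{l+1}=\Pi M\Pi f^l-\lambda\big(1-\|f^l\|^2/n\big)f^{l-1}.\tag{3.3}$$
4. Return $\operatorname{sign}(h^K)$.

The first two steps find an approximate leading eigenvector among delocalized vectors. The third is the message passing iteration of Montanari and Venkataramanan (2021). The following is our main result.

**Theorem 4.** *Let $\gamma\neq1/2$ and $\lambda\to\lambda_0\in[0,\infty)$. Then*
$$R_n^*\to\Phi\big(-\sqrt{\xi_*(\lambda_0)}\big).$$
*In particular, weak recovery is possible if and only if $\lambda_0>1$. In that case, for each $\epsilon>0$ there is a fixed $K$ for which Algorithm 1 has worst-case risk at most $R_n^*+\epsilon$ for large $n$.*

For large $\lambda$, higher-order spectral clustering with a simple refinement is enough.

**Algorithm 2.** Let $x$ be the sign vector of the leading eigenvector of $M$. Replace $x$ by $\operatorname{sign}(Mx)$ a total of $\lceil\log n\rceil$ times.

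**Theorem 5.** *Let $\gamma\ne1/2$ and fix $\epsilon>0$.*

*(a) If $\lambda\to\infty$, then $R_n^*=\exp\{-(1+o(1))\lambda/2\}$, and Algorithm 2 attains this rate.*

*(b) If $\lambda\ge(2+\epsilon)\log n$, Algorithm 2 returns $\pm\sigma$ with probability tending to one. If $\lambda\le(2-\epsilon)\log n$ and $\sigma$ is uniform, every estimator does so with probability tending to zero.*

### 3.4 Remarks

**Edges or triangles?** Let $\lambda_E=n(u+w)^2/p$ be the signal-to-noise ratio of the adjacency matrix. Let $\lambda_H=nu^2/r+nw^2/t$ be that of the fully observed hypergraph. Then (2.2) reads
$$\lambda=\lambda_E+\frac{rt}{rt+np^4}\,(\lambda_H-\lambda_E).$$
This gives three conclusions.

- If $\gamma<1/2$, then $\lambda\sim\lambda_H$. Superimposition loses nothing.
- If $\gamma>1/2$ and $uw\ge0$, then $|rw-tu|\le p|u+w|$, so $\lambda_E\le\lambda\le(1+1/D)\lambda_E$. No method improves on the edge signal-to-noise ratio to first order. This holds even when only the triangles depend on the communities ($u=0$). In that case $\lambda$ falls from $nw^2/t$ to $nw^2/p$ as the degree passes $\sqrt n$.
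- If $\gamma>1/2$ and $u=-w$, then $\lambda_E=0$ but $\lambda\sim w^2/p^3$. Weak recovery has its threshold at $|w|=p^{3/2}$, and exact recovery at $|w|=p^{3/2}\sqrt{2\log n}$. Both are vanishing relative perturbations of the triangle rate.

**Other observation models.** For $\gamma<1/2$ our lower bounds hold when $X$ is observed. Theorems 4 and 5 then apply unchanged to the non-uniform hypergraph block model and to the double-edge convention of Paul et al. (2018). For $\gamma>1/2$ they apply to $G$ and to the multigraph $A$. In that range a double edge marking an overlap of the two layers discloses extra information, and only our upper bounds carry over.

## 4 Conclusion and future directions

For two communities and polynomial degrees away from $\sqrt n$, the single number (2.2) determines the minimax rate of the SupSBM, and a weighted motif matrix attains it.

Several cases remain open. At $\gamma=1/2$, Theorems 1 and 2 and the guarantee $\Phi(-\sqrt{\xi_*(\lambda_0)})+\epsilon$ for Algorithm 1 still hold, but we have no matching lower bound. We have not treated more than two communities, unknown parameters, or layers with different degree exponents. The algebraic identity behind Theorem 3 holds for any motif, which suggests an approach to more general superimposed models.

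## Appendix A

### Preliminaries

The letters $C,c$ denote positive constants. All bounds are uniform over vertices and labels. Put $b=\sqrt{p/n}$. Equations (3.1) and (3.2) give $w^2\le(t+np^3)\lambda/n$. Hence $\lambda'\le\lambda/2$ and
$$\alpha\prec d^{-1/2},\qquad \beta,\beta'\prec\big(d(1+D)\big)^{-1/2},\qquad u+w\prec b,\qquad u,w\prec b\sqrt{1+D}.\tag{A.1}$$
The ratio $(1+D)/d=1/d+p$ is negligible, and so are $u/r$ and $v/q$.

Write $p_e=\mathbb EA_e$, $\ b_e=p_e-p$, $\ \bar A=A-\mathbb EA$ and $\bar X=X-\mathbb EX$. Call the rates *admissible* if $\mu_e/r-1$ and $\mu_\tau/q-1$ are negligible and $b_e\prec b$. Under (2.1) with $\sigma\in\Theta_n$,
$$b_{ij}=(u+w)\sigma_i\sigma_j+O_\prec(q\sqrt n),\qquad \sum_k(\mu_{ijk}-q)=w\sigma_i\sigma_j+O_\prec(q\sqrt n).\tag{A.2}$$
These rates are therefore admissible. So are those of $P_{s,s'}$ for $|s|,|s'|\le3$, for which (A.2) holds with labels $x$ and $\sigma_i=s$.

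Introduce formal variables $z_a$, and put
$$\eta_a=z_a-1,\qquad \chi_a=\mu_a\eta_a,\qquad \ell_e=\sum_{a\supseteq e}\chi_a .$$
Define a linear map from polynomials to random variables by
$$\mathcal I\Big(\prod_az_a^{k_a}\Big)=\prod_a\frac{X_a(X_a-1)\cdots(X_a-k_a+1)}{\mu_a^{k_a}} .$$
Then $\mathcal I(\chi_a)=\bar X_a$ and $\mathcal I(\ell_e)=\bar A_e$. Monomials in $\chi$ map to the orthogonal Charlier polynomials, with $\mathbb E\,\mathcal I(\chi^k)^2=\prod k_a!\,\mu_a^{k_a}$. Let $\nabla_a\phi(X)=\phi(X+1_a)-\phi(X)$. We use four standard facts.

**(P1)** $\mathbb E[\mathcal I(z^k)\phi(X)]=\mathbb E\phi(X+k)$. In particular, $\mathbb E|\mathcal I(f)|$ is at most the sum of the absolute coefficients of $f$ in the variables $z$.

**(P2)** $\nabla_a\mathcal I(f)=\mathcal I(\partial f/\partial\chi_a)$. If $f$ is homogeneous of degree $k\ge1$ in $\chi$, then (P1) and Euler's identity give
$$\mathbb E[\mathcal I(f)\phi]=\frac1k\sum_a\mu_a\mathbb E[\nabla_a\mathcal I(f)\,\nabla_a\phi].$$
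This implies the Poincaré inequality $\operatorname{Var}\phi\le\sum_a\mu_a\mathbb E(\nabla_a\phi)^2$.

**(P3)** (Decoupling.) Give each unit of $X$ one of $k$ colors uniformly at random. The color classes $X^1,\dots,X^k$ are independent Poisson arrays with rates $\mu/k$, and
$$\mathcal I(\chi_{a_1}\cdots\chi_{a_k})=k^k\,\mathbb E[\bar X^1_{a_1}\cdots\bar X^k_{a_k}\mid X].$$
By Jensen's inequality, norm bounds for a decoupled sum pass to the original sum, up to the factor $k^k$. For w.o.p. bounds, apply Jensen to $(\|\cdot\|-y)_+$ and use that all our sums have polynomially bounded moments.

**(P4)** Since $\bar X_\tau^2=\mathcal I(\chi_\tau^2+\mu_\tau z_\tau)$, we have $\bar A_{ik}\bar A_{jk}=\mathcal I(\ell_{ik}\ell_{jk})+X_{ijk}$. Likewise, the product of $\bar A_e$ around a four-cycle is $\mathcal I(\prod\ell_e)$, plus the terms in which one or two disjoint couples of adjacent factors are each replaced by the corresponding $\mu_\tau z_\tau$.

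The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $f(a_1,\dots,a_k)$ take values in a Hilbert space, with $k$ fixed, and put*
$$[f]^2=\max_{S\subseteq[k]}\ \max_{(a_s)_{s\in S}}\ \sum_{(a_s)_{s\notin S}}\|f(a_1,\dots,a_k)\|^2\prod_{s\notin S}\mu_{a_s}.$$
*The norms of $\mathcal I(\sum f\,\chi_{a_1}\cdots\chi_{a_k})$ and of its decoupled version are $\prec[f]$. They are also $O(n^\epsilon[f])$ in $L^m$, for all fixed $m$ and $\epsilon>0$.*

We call the factors indexed by $S$ *frozen*.

**Lemma 2.** *Let the rates be admissible and $Y$ deterministic. Let $N_{ij}=\sum_{a\supseteq\{i,j\}}Y_{i,j,a}\bar X_a$ for $i\ne j$, and $N_{ii}=0$. If the row and column sums of $\operatorname{Var}N_{ij}$ are at most $s^2$, then for each $\epsilon>0$, w.o.p.*
$$\|N\|\le Cs+n^\epsilon\max|Y|.$$
*The same holds for a color class of $X$.*

**Lemma 3.** *For admissible rates, define remainders $\rho$ by*
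$$B_{ij}=b_{ij}+\mathcal I(\ell_{ij})+\rho_{ij},\qquad B_{ij}B_{ik}B_{jk}=\mu_{ijk}+\mathcal I(\chi_{ijk}+\ell_{ij}\ell_{ik}\ell_{jk})+\rho_{ijk}.$$

*(a) Fix $i$ and deterministic weights $c_j,c_{jk}\prec1$. Then*
$$\mathcal I\Big(\sum c_j\chi_{ij}\Big),\ \ \mathcal I\Big(\sum c_j\ell_{ij}\Big),\ \ \mathcal I\Big(\sum c_{jk}\chi_{ijk}\Big)\prec\sqrt d,\qquad \mathcal I\Big(\sum c_{jk}\ell_{ij}\ell_{ik}\ell_{jk}\Big)\prec1+\sqrt{dD},$$
$$\sum c_j\rho_{ij}\prec\sqrt{1+D},\qquad \sum c_{jk}\rho_{ijk},\ \ \mathcal I\Big(\sum c_{jk}\ell_{ij}\ell_{ik}\chi_{ijk}\Big),\ \ b\,\mathcal I\Big(\sum c_{jk}\ell_{ij}\ell_{ik}\Big)\prec1+D.$$

*(b) $A_{ij}\prec1$, $\ \sum_jA_{ij}\prec d$, and $\sum_k(A_{ik}+p)(A_{jk}+p)\prec1+D$ for $i\neq j$.*

*(c) Under (2.1) with $\sigma\in\Theta_n$, we have $\|\bar A\|\le C\sqrt d$ w.o.p., and*
$$\|(\rho_{ij})\|\prec\sqrt{1+D},\qquad \Big\|\Big(\sum_k\rho_{ijk}\Big)\Big\|\prec1+D,\qquad \|\bar A\circ\bar A-pJ\|\prec\sqrt d .$$

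### Proof of Theorem 1

Define zero-diagonal matrices
$$W^{(1)}_{ij}=\mathcal I\Big(\alpha\ell_{ij}+\beta\sum_k\chi_{ijk}\Big),\qquad W^{(3)}_{ij}=\beta\sum_k\mathcal I(\ell_{ij}\ell_{ik}\ell_{jk}),\qquad W=W^{(1)}+W^{(3)} .$$
The errors in (A.2) contribute $\prec nd^{-1/2}q\sqrt n\prec\sqrt p$ to the norm of $M$. Hence Lemma 3(c), (A.1) and (3.2) show that
$$\big\|M-\tfrac\lambda n\sigma\sigma^\top-W\big\|\ \text{ is negligible.}\tag{A.3}$$

Lemma 2 and (3.2) give $\|W^{(1)}\|\le C\sqrt\lambda+o(1)$ w.o.p. The decoupled version of $W^{(3)}$ is $\beta\bar A^1\circ(\bar A^2\bar A^3)$, where superscripts denote colors. Condition on colors 2 and 3. The row and column variances are w.o.p. at most
$$C\beta^2p\,\|\bar A^2\|^2\|\bar A^3\|^2\le C\beta^2n^2p^3\le C\lambda .$$
By Lemma 1, $\beta(\bar A^2\bar A^3)_{ij}\prec|\beta|\sqrt{1+D}\prec d^{-1/2}$. Lemma 2 and (P3) finish the proof. ∎

### Proof of Theorem 2

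Put $H_k(x)=\frac12x^\top W^{(k)}x$ and $\Gamma_{kl}(x,y)=\sum_a\mu_a\nabla_aH_k(x)\nabla_aH_l(y)$ for $k,l\in\{1,3\}$.

**Lemma 4.** *Take suprema over $x,y\perp\mathbf 1$ with entries at most $2\log^3n$ in absolute value. Then $\sup_{a,x}|\nabla_aH_k(x)|$ is negligible. Moreover,*
$$\Gamma_{11}=\tfrac12\big(r\alpha^2+t(\alpha+\beta)^2\big)\langle x,y\rangle^2,\qquad \Gamma_{13}=0,\qquad \Gamma_{33}=\tfrac32np^3\beta^2\langle x,y\rangle^2,$$
*up to errors whose suprema have expectation $O(n^{1-c})$.*

We may assume that $\phi$ has three bounded derivatives. By (A.3) we may replace $M$ by $\frac\lambda n\sigma\sigma^\top+W$. Pass to nets of mesh $n^{-2}$ in $\mathcal T$ and $\mathcal X^{K+1}$, which have size $e^{O(n\log n)}$. Up to $o(n)$,
$$n\operatorname{dist}(M,\mathcal T)=\min_\iota\max_\jmath\,(U_{\iota\jmath}+c_{\iota\jmath}),\qquad U_{\iota\jmath}=\sum_l\langle x'^l,Wx^l\rangle .$$
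Here $\iota=(x^l,y^l)_l$, $\ \jmath=(x'^l)_l$, and $c_{\iota\jmath}$ is deterministic.

Define $\tilde U$ and $U^{\rm g}$ in the same way from $W^{(1)}+W^{(3)}/3$ and $W^{\rm g}$. Write $\omega=(\iota,\jmath)$ and
$$\Gamma_{\omega\omega'}=\sum_a\mu_a\nabla_a\tilde U_\omega\nabla_aU_{\omega'}.$$
The process $\frac12x^\top W^{\rm g}x$ has covariance $\frac\lambda{2n}\langle x,y\rangle^2$. By Lemma 4, (3.2) and polarization,
$$\mathbb E\max_{\omega,\omega'}\big|\Gamma_{\omega\omega'}-\operatorname{Cov}(U^{\rm g}_\omega,U^{\rm g}_{\omega'})\big|=O(n^{1-c}).\tag{A.4}$$

With $\kappa=\log^2n$, the min-max differs by $O(n/\log n)$ from
$$\psi(U)=-\kappa^{-1}\log\sum_\iota\Big(\sum_\jmath e^{\kappa(U_{\iota\jmath}+c_{\iota\jmath})}\Big)^{-1}.$$
Let $\Psi=\phi(\psi/n)$. We have $\partial_{\iota\jmath}\psi=\pi_\iota\pi_{\jmath|\iota}$, a product of two Gibbs weights. The logarithmic gradient of either weight is $\kappa$ times a difference of two probability vectors. So for $k\le3$, the $k$th partial derivatives of $\Psi$ are bounded by $C\kappa^{k-1}/n$ times a probability distribution on $k$-tuples of indices. That distribution changes by a bounded factor when $U$ moves by at most $1/\kappa$ in the maximum norm.

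By (P2), Gaussian integration by parts and Taylor's formula,
$$\frac{d}{d\vartheta}\mathbb E\Psi\big(\sqrt\vartheta U+\sqrt{1-\vartheta}\,U^{\rm g}\big)=\frac12\mathbb E\sum_{\omega,\omega'}\partial_{\omega\omega'}\Psi\cdot\big(\Gamma_{\omega\omega'}-\operatorname{Cov}(U^{\rm g}_\omega,U^{\rm g}_{\omega'})\big)+\mathbb E\,\mathrm{Rem}.$$
The first term is $O(\kappa n^{-c})$ by (A.4). The event $\max|\nabla_aU_\omega|\le1/\kappa$ holds w.o.p., and on it
$$|\mathrm{Rem}|\le\frac{C\kappa^2}{n}\max_{a,\omega}|\nabla_aU_\omega|\cdot\max_\omega\sum_a\mu_a\big((\nabla_aU_\omega)^2+(\nabla_a\tilde U_\omega)^2\big).$$
By Lemma 4 the first maximum is negligible and the second has expectation $\prec n$. Exceptional events contribute $o(1)$, since all moments are polynomially bounded. Integrating over $\vartheta\in[0,1]$ proves the theorem. ∎

### Proof of Theorem 3

**Step 1: the statistics.** Let $|s|,|s'|\le3$. By Lemma 3(a), (A.1), (A.2) and the near balance of $x$, under $P_{s,s'}$,
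$$\begin{aligned}h-s\lambda&=\mathcal I\Big(\alpha\sum_jx_j\ell_{ij}+\beta\sum_{j<k}(x_j+x_k)(\chi_{ijk}+\ell_{ij}\ell_{ik}\ell_{jk})\Big),\\ g-s'\lambda'&=\mathcal I\Big(\beta'\sum_{j<k}x_jx_k(\chi_{ijk}+\ell_{ij}\ell_{ik}\ell_{jk})\Big),\end{aligned}\tag{A.5}$$
up to negligible errors. Since all moments are polynomially bounded, these errors are $O(n^{-c})$ in every $L^m$, with $c$ independent of $m$. We claim that, in the same sense,
$$\partial_s\log P_{s,s'}(O)\approx h-s\lambda,\qquad \partial_{s'}\log P_{s,s'}(O)\approx g-s'\lambda'.\tag{A.6}$$

Let $\delta$ be $\partial_s\mu$ or $\partial_{s'}\mu$. The corresponding score is $\mathbb E[\mathcal I(\sum_a\delta_a\eta_a)\mid O]$. Conditional expectation contracts $L^m$, and $h,g$ are functions of $O$. So we may discard any polynomial whose kernel has negligible $[f]$.

**Step 2: $\gamma<1/2$.** Here $D$ is negligible. By Lemma 3(a), so are the cubic terms in (A.5). What remains of the first line is
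$$\alpha\sum_jx_j\chi_{ij}+(\alpha+\beta)\sum_{j<k}(x_j+x_k)\chi_{ijk}.$$
By (3.1) and (A.1), each of $\alpha-u/\mu_{ij}$, $\ \alpha+\beta-v/\mu_{ijk}$ and $\beta'-v/\mu_{ijk}$ is a negligible multiple of $d^{-1/2}$. Lemma 3(a) now gives (A.6).

**Step 3: $\gamma>1/2$.** Here $1/D$ is negligible and $v^2\prec p^3/n^2$. Write $\equiv$ for congruence modulo the ideal generated by all
$$z_{jkl}-z_{jk}z_{jl}z_{kl}.$$
Adding a triple to $X$ changes $A$ exactly as adding its three sides does. So by (P1),
$$f\equiv f'\quad\Longrightarrow\quad \mathbb E[\mathcal I(f)\mid A]=\mathbb E[\mathcal I(f')\mid A].$$

Substitute $\eta_\tau\equiv\prod_{e\subset\tau}(1+\eta_e)-1$ in $\sum\delta_a\eta_a$. The coefficient of $\eta_{ij}$ becomes $\Delta x_j+O_\prec(|v|\sqrt n)$. Here $\Delta=u+w$ for $\partial_s$, and $\Delta=0$ for $\partial_{s'}$. The error in this coefficient, and the terms $\delta_{ijk}\eta_{jk}$, have $[f]^2\prec v^2n^2/p\prec p^2$. The quadratic terms have $[f]^2\prec v^2n^2/p^2\prec p$. We are left with
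$$\Delta\sum_jx_j\eta_{ij}+\sum_{j<k}\delta_{ijk}\,\eta_{ij}\eta_{ik}\eta_{jk}.\tag{A.7}$$

This polynomial involves only the unobserved dyadic layer. To return to observable quantities, apply the same substitution to $\ell_{jk}$ for an arbitrary pair $jk$:
$$\frac{\ell_{jk}}{p_{jk}}\equiv\eta_{jk}+\zeta_{jk},\qquad \zeta_{jk}=\sum_l\frac{\mu_{jkl}}{p_{jk}}(1+\eta_{jk})(\eta_{jl}+\eta_{kl}+\eta_{jl}\eta_{kl}).\tag{A.8}$$
We show that replacing every $\eta_e$ in (A.7) by $\eta_e+\zeta_e$ makes a negligible change.

The change in the cubic part is a bounded sum of *diagrams*. A diagram starts from the triangle $ijk$ and decorates $\nu\in\{1,2,3\}$ of its sides. A decorated side is kept or deleted, and receives a new vertex joined to one or both of its ends. Each edge of the diagram carries a factor $\eta$. The coefficient is $\prec|v|n^{-\nu}$, and all vertices except $i$ are summed over. A tuple of pairs determines the non-isolated vertices up to boundedly many choices.

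First take $S=\emptyset$ in Lemma 1. Each edge then contributes $\prec1/p$. If neither $j$ nor $k$ is isolated, there are at most $3+2\nu$ edges, and the sum is
$$\prec v^2n^{-2\nu}\,n^{2+\nu}\,p^{-3-2\nu}\prec D^{-\nu}.$$
At most one of $j,k$ can be isolated. If one is, both sides at that vertex are decorated, and each contributes one edge in place of three. The isolated vertex contributes $n^2$ in place of $n$. The sum is then $\prec D^{-2}np^4=1/n$.

Freezing a set $S$ of edges multiplies these bounds by $p^{-|S|}n^{-V(S)}$, where $V(S)$ counts the vertices other than $i$ that $S$ touches. Order the vertices as $i,j,k$, followed by the new ones. Each vertex has at most two edges to earlier vertices, so $|S|\le2V(S)$. The multiplier is therefore at most $D^{-V(S)}\le1$, and every diagram is negligible.

For $\Delta\sum_jx_j\zeta_{ij}$, the same count gives $[f]^2\prec b^2n^{-2}n^2p^{-3}=1/D$ when $j$ is not isolated. The remaining term is
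$$\sum_l\eta_{il}\,\Delta\sum_jx_j\mu_{ijl}/p_{ij}.$$
The inner sum is negligible, by admissibility and the near balance of $x$. Since $\Delta^2n/p\prec1$, this term is negligible too.

By (A.8), we may now replace (A.7) by
$$\sum_j\frac{\Delta x_j}{p_{ij}}\ell_{ij}+\sum_{j<k}\frac{\delta_{ijk}}{p_{ij}p_{ik}p_{jk}}\ell_{ij}\ell_{ik}\ell_{jk}.$$
Compare this with (A.5). The difference $(u+w)/p-\alpha=t\beta/p$ is a negligible multiple of $d^{-1/2}$. The differences
$$v/p^3-\beta=t(\alpha+\beta)/(np^3),\qquad v/p^3-\beta'=\beta'q/p^3$$
are negligible multiples of $(dD)^{-1/2}$. The terms $\beta\chi_{ijk}$ and $\beta'\chi_{ijk}$ in (A.5) contribute $\prec D^{-1/2}$. Lemma 3(a) gives (A.6).

**Step 4: integration.** Let $P_\vartheta$, $|\vartheta|\le1$, follow a line that passes through $(s_0,s_0')$ at $\vartheta=0$ and reaches a given point of $[-1,1]^2$ at $\vartheta=1$. By (A.6),
$$\partial_\vartheta\log P_\vartheta=Y-\vartheta\Lambda+\rho_\vartheta .$$
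Here $Y=Y(O)$ does not depend on $\vartheta$, $\ 0\le\Lambda=O(\log n)$, and $\mathbb E_\vartheta|\rho_\vartheta|^m=O(n^{-cm})$.

Let $T(O)$ be the first $\vartheta\in(0,1]$ with $\int_0^\vartheta|\rho|=n^{-c/2}$, and $T=\infty$ if there is none. Fix $L>0$. If $Y\ge-L\log n$ and $0\le\vartheta\le\min(T,1)$, then $P_0(O)\le n^Le^{\Lambda+1}P_\vartheta(O)$. By Hölder's inequality, $T\le1$ forces $\int_0^T|\rho|^m\ge n^{-cm/2}$. Therefore
$$P_0(T\le1,\ Y\ge-L\log n)\le n^{cm/2+L}e^{\Lambda+1}\int_0^1\mathbb E_\vartheta|\rho_\vartheta|^m\,d\vartheta .$$
As $m$ is arbitrary, this probability is $O(n^{-C})$ for every $C$.

If $T=\infty$ and $Y\ge L\log n$, then $P_1(O)\ge n^Le^{-\Lambda-1}P_0(O)$. Hence
$$P_0(Y\ge L\log n)\le n^{-L}e^{\Lambda+1}+O(n^{-C}).$$
Reversing the line gives the same bound for $Y\le-L\log n$. As $L$ is arbitrary, $T=\infty$ w.o.p. Thus $\log(P_1/P_0)-Y+\Lambda/2$ is negligible under $P_0$. Apply this with the endpoints $(s,s')$ and $(0,0)$, and subtract. ∎

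### Proof of Theorem 4

We write $\lambda$ also for its limit.

**Lower bound.** Let $\sigma$ be uniform and fix $K$. For $0\le l\le K$, let $O^{(l)}$ be the observation generated by the hyperedges inside $[n-l]$. This is the model on $n-l$ vertices with the same $r,u,q,v$, and its signal-to-noise ratio has the same limit.

*Pinning.* Let $T=\lceil\log n\rceil$. By exchangeability and the chain rule for mutual information,
$$\sum_{j=0}^{T-1}I(\sigma_{T+1};\sigma_{T+2}\mid O^{(l)},\sigma_{[j]})=\sum_{j=0}^{T-1}I(\sigma_{T+1};\sigma_{j+1}\mid O^{(l)},\sigma_{[j]})\le\log2 .$$
Choose $j<T$ whose summand is at most $(K+1)/T$ for every $l\le K$. Put
$$\mathcal F_l=(O^{(l)},\sigma_{[j]}),\qquad Q_l=\frac1n\sum_{i\le n-l}\mathbb E[\sigma_i\mid\mathcal F_l]^2 .$$
By Pinsker's inequality, the conditional covariances of distinct labels given $\mathcal F_l$ tend to zero in $L^2$. This has two consequences. First, two independent posterior samples given $\mathcal F_l$ have normalized inner product $Q_l+o_P(1)$. Second, with $\bar\sigma_n=\mathbb E[\sigma_n\mid\mathcal F_0]$, every estimator satisfies
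$$\mathbb ER\ge\tfrac12\big(1-\mathbb E|\bar\sigma_n|\big)-o(1).\tag{A.9}$$
We work along a subsequence on which $\lambda'$ converges and each $Q_l$ converges in law. We keep the same names for the limits.

*Adding one vertex.* Let $\mathbb P_0$ be the law under which the hyperedges containing $n$ have rates $r$ and $q$, independently of everything else. Let $f_\pm$ be the density, with respect to $\mathbb P_0$, of the law of $\mathcal F_0$ given $\sigma_n=\pm1$.

Under $\mathbb P_0$, draw $\sigma^1,\dots,\sigma^L$ independently from the posterior of $\sigma_{[n-1]}$ given $\mathcal F_1$. Each has the same joint law with $\mathcal F_0$ as the true labels. Hence
$$f_\pm=\mathbb E_0[f_\pm^L\mid\mathcal F_0],\qquad f^L_\pm=\frac1L\sum_{\nu=1}^L\frac{P_{\pm1,1}(O)}{P_{0,0}(O)}\bigg|_{i=n,\ x=\sigma^\nu}.$$
By Theorem 3, the $\nu$th ratio is $\exp\{\pm h(\sigma^\nu)+g(\sigma^\nu)-(\lambda+\lambda')/2+o_P(1)\}$.

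**Lemma 5.** *Under $\mathbb P_0$, the pairs $(h(\sigma^\nu),g(\sigma^\nu))_{\nu\le L}$ converge jointly in law to*
$$\Big(\sqrt{\lambda Q_1}\,Z+\sqrt{\lambda(1-Q_1)}\,Z_\nu,\ \ \sqrt{\lambda'}\,Q_1Z'+\sqrt{\lambda'(1-Q_1^2)}\,Z'_\nu\Big)_{\nu\le L},$$
*where $Z,Z',Z_\nu,Z'_\nu$ are independent standard normals, independent of $Q_1$.*

Let $\psi\ge0$ be continuous, concave and homogeneous of degree one on $\mathbb R_+^2$. Jensen's inequality gives $\mathbb E_0\psi(f_+,f_-)\ge\mathbb E_0\psi(f^L_+,f^L_-)$. Let $n\to\infty$ and then $L\to\infty$, using Fatou's lemma both times. The averages tend to
$$e^{\pm\sqrt{\lambda Q_1}Z-\lambda Q_1/2}\cdot e^{\sqrt{\lambda'}Q_1Z'-\lambda'Q_1^2/2}.$$
The second factor has conditional mean one and drops out by homogeneity. Thus
$$\liminf\mathbb E_0\psi(f_+,f_-)\ge\mathbb E\,\psi\big(e^{\sqrt{\lambda Q_1}Z-\lambda Q_1/2},\,e^{-\sqrt{\lambda Q_1}Z-\lambda Q_1/2}\big).\tag{A.10}$$

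Take $\psi(y,y')=2yy'/(y+y')$. Then $\mathbb E_0\psi(f_+,f_-)=1-\mathbb E\bar\sigma_n^2\to1-\mathbb EQ_0$, and the right side is $1-\mathbb EF(\lambda Q_1)$. By concavity, $\mathbb EQ_0\le F(\lambda\mathbb EQ_1)$. The same argument at each level gives
$$\mathbb EQ_l\le F(\lambda\,\mathbb EQ_{l+1}),\qquad l<K.$$
So $\lambda\mathbb EQ_1$ is at most the $(K-1)$th iterate of $\xi\mapsto\lambda F(\xi)$ started at $\lambda$. These iterates decrease to $\xi_*(\lambda)$.

Now take $\psi=\frac12\min(y,y')$ in (A.10). Since $\xi\mapsto\Phi(-\sqrt\xi)$ is convex,
$$\liminf\tfrac12\big(1-\mathbb E|\bar\sigma_n|\big)\ge\mathbb E\,\Phi(-\sqrt{\lambda Q_1})\ge\Phi\big(-\sqrt{\lambda\mathbb EQ_1}\big).$$
Combine this with (A.9) and let $K\to\infty$.

**Upper bound.** For $\lambda\le1$ there is nothing to prove. Let $\lambda>1$. Let $\varphi$ be the leading eigenvector of $M^{\rm g}$, with $\|\varphi\|^2=n$ and $\langle\varphi,\sigma\rangle\ge0$. We use two published facts, both as limits in probability.

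**(G1)** The two largest eigenvalues of $M^{\rm g}$ tend to $\lambda+1$ and $2\sqrt\lambda$, and the smallest to $-2\sqrt\lambda$ (Benaych-Georges and Nadakuditi 2011).

**(G2)** Run (3.3) from $x^0=\varphi$, with $M^{\rm g}$ in place of $\Pi M\Pi$. For fixed $l$, the empirical law of $(\sigma_i,h_i^l)$ converges, with second moments, to the law of $(\varsigma,\xi_l\varsigma+\sqrt{\xi_l}Z)$. Here $\varsigma$ is a uniform sign, $\xi_0=\lambda-1$ and $\xi_{l+1}=\lambda F(\xi_l)$ (Montanari and Venkataramanan 2021).

Note that $\xi_l\to\xi_*(\lambda)$. The following statements hold with probability tending to one.

*Initialization.* By rotational invariance about $\sigma$, we have $\|\Pi\varphi\|_\infty\le\log n$ and $\|\varphi-\Pi\varphi\|=o(\sqrt n)$. Consider the set of pairs $(x,y)$ with $\|x\|_\infty\le\log n$ and $\langle x,y\rangle\ge(\lambda+1-\epsilon)n$. Its distance from $M^{\rm g}$ is zero. By Theorem 2 its distance from $M$ is $o(1)$. Since $xx^\top$ is feasible for the program and $\epsilon$ is arbitrary,
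$$\langle M,S\rangle\ge(\lambda+1)n-o(n).$$
The set of pairs with $\langle x,y\rangle\ge(\lambda+1)\|x\|^2+\epsilon n$ has distance at least $\epsilon/2$ from $M^{\rm g}$. It therefore has positive distance from $M$. Thus
$$x^\top Mx\le(\lambda+1)\|x\|^2+o(n)\qquad\text{for all }x\in\mathcal X.$$

Given $S$, we have $\|\tilde x\|_\infty\le\log^2n$ w.o.p., and then $\tilde x/\max(1,\|\tilde x\|/\sqrt n)\in\mathcal X$. So the variable $(\lambda+1)\|\tilde x\|^2-\tilde x^\top M\tilde x$ is at least $-o(n+\|\tilde x\|^2)$. Its conditional mean is $(\lambda+1)\operatorname{tr}S-\langle M,S\rangle\le o(n)$. Hence the variable is $o_P(n)$, and $\operatorname{tr}S=n-o(n)$. The Laplace transform gives $\mathbb P(\|\tilde x\|^2\le\epsilon\operatorname{tr}S\mid S)\le e\sqrt\epsilon$. We conclude that
$$x^0\in\mathcal X,\qquad \langle x^0,Mx^0\rangle\ge(\lambda+1)n-o(n).\tag{A.11}$$

*Iteration.* Fix $K$ and $\epsilon,\delta>0$. Let $\mathcal T$ consist of the tuples $(x^l,y^l)_{l\le K}$ with the following properties.

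- $\|x^0\|^2=n$ and $\langle x^0,y^0\rangle\ge(\lambda+1-\delta)n$.
- $y^{l+1}\perp\mathbf 1$ and $x^{l+1}=\Pi f^l$, when (3.3) is run from $x^0$ with $y^{l+1}$ in place of $\Pi M\Pi f^l$.
- The output of that run has $R>\Phi(-\sqrt{\xi_K})+\epsilon$.

Suppose $\operatorname{dist}(M^{\rm g},\mathcal T)<\delta$, and take a tuple witnessing this. By (G1), $x^0$ is within $C\sqrt{\delta n}$ of $\pm\varphi$. Since (3.3) is odd, we may take the plus sign.

Now use the inequalities
$$\|y\|_1\le n\|y\|_*\quad(y\perp\mathbf 1),\qquad \|\tanh h-\tanh h'\|^2\le2\|h-h'\|_1 .$$
The iterates in (G2) have empirical means tending to zero, so $\Pi$ has no effect on them in the limit. Also $\|M^{\rm g}\|$ is bounded. By induction on $l$, the $\ell_1$ distance between $h^K$ and the iterate in (G2) is at most $(\epsilon_\delta+o(1))n$, where $\epsilon_\delta\to0$ as $\delta\to0$. The limit law in (G2) has no atom at $h=0$. For small $\delta$ this contradicts the third property.

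Hence $\operatorname{dist}(M^{\rm g},\mathcal T)\ge\delta$. Unless $\mathcal T$ is empty, Theorem 2 gives $\operatorname{dist}(M,\mathcal T)>0$. In either case the actual run of Algorithm 1, with $y^0=Mx^0$, is not in $\mathcal T$. It has the first two properties by (A.11), so $R\le\Phi(-\sqrt{\xi_K})+\epsilon$. Let $\epsilon\to0$ and $K\to\infty$. ∎

### Proof of Theorem 5

Write $h_i=(M\sigma)_i$ and fix a small $\delta>0$. Let $P^{i,s}$ be the law of $O$ when $\sigma_i$ is replaced by $s$. Theorem 3 gives, w.o.p. under each of these laws,
$$\log(P^{i,s}/P^{i,0})=sh_i-\lambda s^2/2+O(n^{-c}).\tag{A.12}$$

**Upper bounds.** We use a contraction argument of the kind in Gao and Zhang (2022). Let $\mathcal B=\{i:\sigma_ih_i\le2\delta\lambda\}$. Changing measure to $P^{i,0}$ gives
$$\mathbb P(i\in\mathcal B)\le e^{2\delta\lambda-\lambda/2+1}+O(n^{-C}).$$
Work on the event of Theorem 1, and put $N=M-\frac\lambda n\sigma\sigma^\top$. By the Davis–Kahan theorem, the initial vector has at most $Cn/\lambda$ errors, up to a global sign.

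Suppose $x$ has $k\le\delta n/2$ errors. Then
$$\sigma_i(Mx)_i\ge\sigma_ih_i-\delta\lambda-|(N(x-\sigma))_i|.$$
So the next iterate has at most
$$|\mathcal B|+\frac{4k\|N\|^2}{\delta^2\lambda^2}\le|\mathcal B|+\frac k3$$
errors. If $|\mathcal B|\le\delta n/4$, this recursion ends with at most $2|\mathcal B|$ errors. In all cases $nR\le4|\mathcal B|/\delta$. Taking expectations and letting $\delta\to0$ proves the upper bound in (a). The first part of (b) follows by Markov's inequality.

**Lower bound in (a).** Comparing $P^{i,0}$ with $P^{i,\pm\delta}$ through (A.12) gives, for $y>0$,
$$P^{i,0}(|h_i|>y)\le2e^{-\delta y+\delta^2\lambda/2+1}+o(1).\tag{A.13}$$
Take $y=\delta\lambda$. Then (A.12) yields
$$\sum_O\min\big(P^{i,1}(O),P^{i,-1}(O)\big)\ge c\,e^{-\lambda/2-\delta\lambda}.$$
So any guess of a uniform $\sigma_i$ from $O$ and the other labels errs with probability at least $ce^{-\lambda/2-\delta\lambda}$.

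Given an estimator, choose its global sign to agree best with $\sigma$ on $\{i>n/2\}$. If $R<1/4$, this is the optimal sign. Hence in all cases there are at most $2nR$ errors on $\{i\le n/2\}$. Summing the previous bound over these vertices proves (a).

**Lower bound in (b).** Let $\lambda\le(2-\epsilon)\log n$ and $\delta=\epsilon/8$. Fix $\sigma\in\Theta_n$, and let $P$ be the law of $O$. Let $\mathcal E_i$ be the event that $|h_i|\le\delta\log n$ and that (A.12) holds for $s=\pm1$. Put
$$V_i=\frac{P^{i,0}(O)}{P(O)}\,1_{\mathcal E_i}\le2n^{1-\epsilon/2+\delta}.$$
By (A.13), $\mathbb EV_i=P^{i,0}(\mathcal E_i)\to1$.

Let $P^{ij}$ be the law with both labels $i,j$ set to zero. By Lemma 3(b), $M_{ij}$ is negligible. Theorem 3 at vertex $j$ therefore gives $V_j\le(1+o(1))P^{ij}/P^{i,0}$ w.o.p. under $P^{i,0}$. It follows that
$$\mathbb EV_iV_j\le\mathbb E_{P^{i,0}}V_j\le1+o(1).$$
Also $\mathbb EV_i^2=o(n)$. By Chebyshev's inequality, $\sum_iV_i\ge n/2$ with probability tending to one.

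In that case at least $n^{\epsilon/2-\delta}/4$ of the events $\mathcal E_i$ occur. Flipping any one of those labels multiplies the likelihood by at least $n^{-2\delta}/2$. So the posterior probability of the true $\sigma$ is $O(n^{-\epsilon/8})$ with probability tending to one, and no estimator can succeed. ∎

## Appendix B

### Proof of Lemma 1

This is the iteration of Giné, Latała and Zinn (2000). For rates at most one and $m\ge2$, Rosenthal's inequality in Hilbert space gives
$$\mathbb E\Big\|\sum_ay_a\bar X_a\Big\|^m\le C_m\Big(\sum_a\mu_a\|y_a\|^2\Big)^{m/2}+C_m\sum_a\|y_a\|^m.$$
Apply it to the first color of the decoupled sum, given the other colors. The right side consists of at most $n^3$ terms. Each is the $m$th power of the norm of a Hilbert-valued decoupled sum of order $k-1$, whose kernel has bracket at most $[f]$. By induction, the $L^m$ norm is at most $C_{k,m}n^{3k/m}[f]$. Take $m$ large, and use (P3) and Markov's inequality. ∎

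### Proof of Lemma 2

Split $N$ into its upper and lower triangular parts. Split each part according to whether $a$ is the pair $ij$, or a triple whose third vertex lies before, between or after $i$ and $j$. Each of the eight pieces has independent entries.

Condition on the event that the Poisson variables in each entry sum to at most $\log n$. This event holds w.o.p. and preserves independence within a piece. It changes the means and standard deviations by $O(n^{-C}\max|Y|)$, and makes the entries $O(\log n\max|Y|)$.

Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) prove the following. If an $n\times n$ symmetric matrix has independent centered entries bounded by $L$ and row variances at most $s^2$, then its norm exceeds $Cs+y$ with probability at most $ne^{-cy^2/L^2}$. Apply this to the symmetric dilation of each piece. ∎

### Proof of Lemma 3

The generating function of the Charlier polynomials gives $1\{X_a=0\}=\mathcal I(e^{-\mu_a-\chi_a})$, with convergence in $L^2$. Put $\omega_e=e^{-b_e-\ell_e}$ and $\theta=\mu_\tau+\chi_\tau$. Then $B_e=\mathcal I(1-\omega_e)$. The three sides of $\tau$ share only the variable $X_\tau$, so
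$$\prod_{e\subset\tau}B_e=\mathcal I\Big(1-\sum_e\omega_e+e^\theta\sum_{\{e,e'\}}\omega_e\omega_{e'}-e^{2\theta}\prod_e\omega_e\Big).$$

Expand both expressions in powers of the $\ell_e$ and $\chi_\tau$. The terms of degree $k$ have $L^2$ norm at most $(Cp)^{k/2}$. So for any prescribed polynomial accuracy and probability, only boundedly many terms matter.

In $B_e$, the constant term is $b_e+O_\prec(b^2)$ and the coefficient of $\ell_e$ is $1+O_\prec(b)$. The second expression equals $\prod(1-\omega_e)$ at $\theta=0$, and equals $\theta+O(\theta^2)$ when all $\omega_e=1$. Since $q\prec b^2$, its coefficients are as follows.

- The constant term is $\mu_\tau+O_\prec(b^3)$.
- The coefficients of $\chi_\tau$ and of $\prod\ell_e$ are $1+O_\prec(b)$.
- A monomial without $\chi_\tau$ has coefficient $\prec b$ if it involves exactly two sides, and $\prec b^2$ if it involves exactly one.
- All other coefficients are bounded.

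**(a)** We bound $[f]^2$ for each monomial summed over $j$, or over $j$ and $k$, with the weights replaced by their absolute values. An unfrozen $\ell_e$ contributes $O(p)$, and an unfrozen $\chi_\tau$ contributes $O(q)$. A summation index contributes $O(1)$ if it occurs in a frozen factor, $n$ if it occurs only in unfrozen factors, and $n^2$ if it does not occur. This gives:

| Monomial | Coefficient | Bound on $[f]^2$ |
|---|---|---|
| $\chi_{ij}$, $\ell_{ij}$ or $\chi_{ijk}$ | $1$ | $d$ |
| $\ell_{ij}^\nu$ in $B_{ij}$, $\nu\ge2$ | $1$ | $np^2+1$ |
| $\ell_{ij}\ell_{ik}\ell_{jk}$ | $1$ | $n^2p^3+np^2+1$ |
| proper multiple of $\chi_{ijk}$ | $1$ | $n^2qp+1$ |
| other proper multiple of $\ell_{ij}\ell_{ik}\ell_{jk}$ | $1$ | $n^2p^4+np^2+1$ |
| exactly two sides, no $\chi_{ijk}$ | $b$ | $b^2d^2=pD$ |
| exactly one side, no $\chi_{ijk}$ | $b^2$ | $b^4n^2d=pD$ |

The errors in the constant terms sum to $\prec nb^2=p$ and $\prec n^2b^3=\sqrt{pD}$. The errors in the leading coefficients contribute $\prec b\sqrt d=p$ and $\prec p\sqrt{1+D}$. Lemma 1 proves (a).

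**(b)** The first two bounds follow from Lemma 1. For the third, write $A_e+p=\bar A_e+O(p)$. By (P4) and Lemma 1, the sum is $\prec\sqrt{1+D}+A_{ij}+p\sqrt d+D\prec1+D$.

**(c)** Lemma 2 bounds $\|\bar A\|$. The constant terms of the remainders are bounded through their absolute row sums. Decouple every other monomial, and consider the matrix whose $(i,j)$ entry is that monomial, summed over $k$ where appropriate.

Suppose the monomial has a factor $\ell_{ij}$ or $\chi_{ijk}$. Condition on the colors of all other factors and apply Lemma 2. Each row or column variance is the squared norm of a Hilbert-valued decoupled sum. Its bracket is bounded by the count in (a) with the chosen factor unfrozen. Each $Y_{i,j,a}$ is bounded by the same count with that factor frozen. So the squared norm of the matrix obeys the bound in the table.

Otherwise the monomial is $\ell_{ik}^\nu\ell_{jk}^{\nu'}$, and its coefficient depends only on $\sigma_i,\sigma_j,\sigma_k$. The matrix is then the off-diagonal part of a sum of eight products $b\,\Lambda_1N\Lambda_2N'\Lambda_3$, with diagonal $\Lambda_s$ of norm $\prec1$. Each of $N,N'$ is either the decoupled matrix of a positive power of $\ell$, or $b(J-I)$. Both kinds have norm $\prec\sqrt d$. So the norm is $\prec bd=\sqrt{pD}$.

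Finally, $\bar A_e^2=p+b_e+\mathcal I(\ell_e+\ell_e^2)$ and $nb=\sqrt d$. This gives the bound on $\bar A\circ\bar A$. ∎

### Proof of Lemma 4

Put $\phi_{ijk}(x)=x_ix_j+x_ix_k+x_jx_k$. By (P2) and (P4),
$$\nabla_{ij}H_1=\alpha x_ix_j,\qquad \nabla_\tau H_1=(\alpha+\beta)\phi_\tau(x),\qquad \nabla_aH_3=\beta\sum_{e\subseteq a}K_e(x),$$
where $K(x)$ has zero diagonal and
$$K_{ij}(x)=\sum_k\phi_{ijk}(x)\,(\bar A_{ik}\bar A_{jk}-X_{ijk}).$$
By Lemma 3, $K_{ij}(x)\prec1+D$ and $\|K(x)\|\prec d$, simultaneously for all $x$. With (A.1), this proves the first claim.

By admissibility and Cauchy–Schwarz, it suffices to evaluate $\Gamma_{kl}$ with the weights $\mu_a$ replaced by $r$ and $q$. For symmetric zero-diagonal matrices $N,N'$,
$$\sum_\tau\Big(\sum_{e\subset\tau}N_e\Big)\Big(\sum_{e\subset\tau}N'_e\Big)=(n-4)\sum_eN_eN'_e+\langle N\mathbf 1,N'\mathbf 1\rangle.\tag{B.1}$$
For $N_{ij}=x_ix_j$ we have $\|N\mathbf 1\|\prec\sqrt n$, since $x\perp\mathbf 1$. Also $\|K(x)\mathbf 1\|\prec d\sqrt n$. So the last term of (B.1) contributes $\prec1$ to each $\Gamma_{kl}$.

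The formula for $\Gamma_{11}$ follows. We also get $\Gamma_{13}\prec1+(p/d)|x^\top K(y)x|\prec np$. Since $p\beta^2d^2\prec1$, it remains to show that
$$\sum_{i<j}K_{ij}(x)K_{ij}(y)=\tfrac32np^2\langle x,y\rangle^2\tag{B.2}$$
up to an error whose supremum has expectation $O(n^{1-c}d^2)$.

The terms $X_{ijk}$ in $K$ form a matrix of squared Frobenius norm $\prec nd$, while $\|K\|_F^2\prec nd^2$. They may therefore be dropped. What remains is
$$\sum_{i<j}\sum_{k,l}\phi_{ijk}(x)\phi_{ijl}(y)\,\bar A_{ik}\bar A_{jk}\bar A_{il}\bar A_{jl}.$$

*Terms with $k=l$.* These are bilinear forms in matrices $(\bar A\circ\bar A)\Lambda(\bar A\circ\bar A)$ with $\Lambda$ diagonal, apart from terms with $i=j$ that total $\prec nd$. Replacing $\bar A\circ\bar A$ by $pJ$ costs $\prec nd^{3/2}$. Up to $O_\prec(d^2)$, the result is $3p^2\sum_\tau\phi_\tau(x)\phi_\tau(y)$. By (B.1), this gives the right side of (B.2).

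*Terms with $k\ne l$.* These are products around four-cycles. By (P4) and (P1), each differs from $\mathcal I(\ell_{ik}\ell_{kj}\ell_{jl}\ell_{li})$ by $O(qp^2)$ in $L^1$. The total cost of this replacement is $\prec n^4qp^2\le p\cdot nd^2$.

After decoupling, and up to logarithmic factors, we must bound the supremum over sign vectors $s^1,\dots,s^4$ of
$$\sum_{i,k}\bar A^1_{ik}Y_{ki},\qquad Y_{ki}=s^1_is^2_k\sum_{j\ne i,\ l\ne k}\bar A^2_{kj}\,s^3_j\,\bar A^3_{jl}\,s^4_l\,\bar A^4_{li}.$$
Remove the two restrictions by inclusion–exclusion. This expresses $Y$ through ordinary products, entrywise products and diagonal parts of three matrices of norm $O(\sqrt d)$. So w.o.p. $\|Y\|\le Cd^{3/2}$ for all sign vectors.

Given colors 2 to 4, the sum is linear in $\bar X^1$. Its variance is at most $Cp\|Y\|_F^2\le Cd^4$, and its coefficients are at most $Cd^{3/2}$. Bernstein's inequality and a union bound over the $2^{4n}$ choices bound the supremum by $C(\sqrt n\,d^2+nd^{3/2})$ w.o.p. This proves (B.2). ∎

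### Proof of Lemma 5

Let $A'$ be the multigraph generated by the hyperedges avoiding $n$, and put $N=A'-p(J-I)$. Lemma 3, applied on $n-1$ vertices, gives
$$\|N\|\prec\sqrt d,\qquad \|N\circ N-pJ\|\prec\sqrt d,\qquad N_{jk}\prec1.$$
Each $\sigma^\nu$ satisfies (A.5) with $i=n$ and $s=s'=0$. By the last two bounds in Lemma 3(a), we may replace $\mathcal I(\ell_{nj}\ell_{nk}\ell_{jk})$ there by $N_{jk}\mathcal I(\ell_{nj}\ell_{nk})$.

Condition on $\mathcal F_1$ and the samples $\sigma^\nu$. We may assume that the bounds on $N$ hold and that the samples are nearly balanced. Up to a negligible error, a fixed linear combination of the $h(\sigma^\nu)$ and $g(\sigma^\nu)$ is $U=U_1+U_2$, with
$$U_1=\sum_{a\ni n}c_a\bar X_a,\qquad U_2=\sum_{j<k}E_{jk}\,\mathcal I(\ell_{nj}\ell_{nk}),\qquad E=N\circ\Xi .$$
Here $c_a\prec d^{-1/2}$, and $\Xi$ is a sum of boundedly many rank-one matrices with entries $\prec(d(1+D))^{-1/2}$. Thus $\|E\|\prec(1+D)^{-1/2}$.

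Let $y=(\bar A_{nj})_{j<n}$. Its covariance matrix is $\Omega=(p-3q)I+qJ$, and $\|\Omega\|\le2p$. With $\mathbf 1_a$ the indicator vector of $a\setminus\{n\}$, we have $\nabla_aU_2=\mathbf 1_a^\top Ey$. Lemma 1 gives
$$\nabla_aU_2\prec\sqrt p\,\|E\|+\max|E_{jk}|\prec d^{-1/2}.$$
Since $\sum_{a\ni n}\mu_a\le d$, (P2) and Taylor's formula give, uniformly for bounded $\vartheta$,
$$\mathbb E[Ue^{\mathrm i\vartheta U}]=\mathrm i\vartheta\,\mathbb E[\Gamma e^{\mathrm i\vartheta U}]+o(1),\qquad \Gamma=\sum_a\mu_a\big(c_a+\tfrac12\mathbf 1_a^\top Ey\big)\big(c_a+\mathbf 1_a^\top Ey\big).$$

The part of $\Gamma$ linear in $y$ has variance $\prec p\|E\|^2np^2/d\prec p^2$. The quadratic part is $\frac12y^\top E\Omega Ey$. By the Poincaré inequality, its variance is at most $Cd\|E\Omega E\|^2\prec p$. So $\Gamma$ may be replaced by its mean, which is $\operatorname{Var}U$. Solving the resulting differential equation shows that the characteristic function of $U$ is $e^{-\vartheta^2\operatorname{Var}U/2}+o(1)$.

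By the bound on $N\circ N$,
$$\operatorname{Var}U=\sum_a\mu_ac_a^2+\tfrac12\operatorname{tr}(E\Omega E\Omega)=\sum_a\mu_ac_a^2+p^3\sum_{j<k}\Xi_{jk}^2+o(1).$$
Insert the coefficients from (A.5), and use (3.2) and near balance. For two samples $x,x'$, the covariances are, up to $o(1)$,
$$\operatorname{Cov}(h(x),h(x'))=\lambda\frac{\langle x,x'\rangle}n,\qquad \operatorname{Cov}(g(x),g(x'))=\lambda'\frac{\langle x,x'\rangle^2}{n^2},\qquad \operatorname{Cov}(h(x),g(x'))=0 .$$
For distinct samples, $\langle x,x'\rangle/n=Q_1+o_P(1)$. The lemma follows. ∎
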